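\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[sort,compress,noadjust]{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sym}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf{a}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
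\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bzero}{\mathbf{0}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\Cc}{\mathcal{C}}\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}

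\title{\LARGE \textbf{High-Order Matrix Control Barrier Functions for Integrator Cascades:\\ Feasibility from Well-Posedness Alone}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
High-order matrix control barrier functions (HOMCBFs) enforce a semidefinite constraint through a recursion that ends in a linear matrix inequality on the input. The existing feasibility theorem assumes a matrix relative degree condition on the last matrix of this recursion. This paper removes that assumption for a smooth control-affine system driven through any number of integrators. With unbounded inputs, it suffices that the constraint be well-posed for the driven system alone. Smooth state-dependent decay rates then make the inequality strictly feasible on an invariant set that \emph{contains} the usual HOMCBF set. The case of no integrators recovers the existing theorem. The hypothesis is also necessary when the driven system has no drift, and a block version covers mixed relative degree. We further show that fixed class-$\Kc$ functions cannot achieve this. On integrator chains of order at least three, they fail for every $p\times p$ constraint on at least $p(p+1)/2$ outputs whose log-determinant has a nondegenerate local maximum. For well-posed constraints and no drift, however, a speed limit makes all smooth class-$\Kc$ functions with positive slope at zero feasible, even under arbitrarily small input bounds. A range-only localization problem exhibits both the failure and its remedies.
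\end{abstract}

\section{Introduction}
Control barrier functions (CBFs) turn a state constraint into an inequality on the input that a safety filter can enforce online~\cite{ames2017}. Matrix CBFs (MCBFs) do the same for a constraint $\bH(\bx)\succeq\bzero$, without differentiating eigenvalues~\cite{ong2025matrix}. Diagonal matrices include the case of several simultaneous scalar constraints. When the input first appears in the $r$th derivative of $\bH$, the high-order recursion of~\cite{nguyen2016,xiao2022} carries over to matrices~\cite{gessow2026high,usevitch2026}, and the question becomes whether its final inequality can be satisfied.

Gessow, Ong, Ames, and Lopez~\cite[Thm.~4]{gessow2026high} give a sufficient condition. The optimal-decay form of the inequality is feasible if $\bH$ has \emph{matrix relative degree} $r$ wherever the last matrix $\bPsi_r$ of the recursion is singular. This condition depends on the chosen class-$\Kc$ functions. It must also be checked at states where $\bH$ itself is far from singular. At order one the picture is simpler, since it suffices that the constraint be \emph{well-posed}, meaning that some input points strictly inward at each boundary point~\cite{gessow2026optimal}. It is natural to ask whether well-posedness is also enough at higher order.

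Earlier answers concern scalar or affine constraints. Joint feasibility is known for box constraints on outputs~\cite{cohen2025} and for linear constraints on second-order systems~\cite{alyaseen2025}. For one scalar constraint, a vanishing relative degree can be handled by truncation~\cite{tan2022}, by rectification~\cite{ong2024rectified}, or, at order two, by optimal decay~\cite{ong2025properties}. Backstepping~\cite{taylor2022} and funnel constructions~\cite{lanza2026} replace the recursion by a different scalar barrier. Gains that vary at every level appear in adaptive and rate-tunable CBFs~\cite{xiao2020adaptive,parwana2023}, where they are updated online. To our knowledge, none of these works gives feasibility for general matrix constraints at arbitrary order.

We answer the question for systems whose input passes through integrators. Theorem~\ref{thm:main} shows that well-posedness of the system \emph{without} the integrators suffices, provided inputs are unbounded and the decay rates may depend on the state. No state of the HOMCBF set is lost, and~\cite[Thm.~4]{gessow2026high} follows from the case of zero integrators. Theorem~\ref{thm:mixed} allows a different number of integrators in each channel, an instance of the mixed relative degree problem left open in~\cite{gessow2026high}. Theorem~\ref{thm:obstruction} shows that the recursion has to be modified: from order three on, the HOMCBF set of a well-posed constraint can fail to be control invariant for every choice of smooth class-$\Kc$ functions. Finally, Theorem~\ref{thm:speed} treats driftless models and class-$\Kc$ functions with positive slope at zero. It keeps the original inequality and respects input bounds, at the price of a speed limit.

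\section{Preliminaries}
\subsection{Notation}
We write $\sym^p$ for the symmetric $p\times p$ matrices, with $\ip{\bA}{\bB}=\tr(\bA\bB)$. A matrix $\bE$ is \emph{positive on} a subspace if $\bz^\top\bE\bz>0$ for every nonzero $\bz$ in it. Lie derivatives $\bL_\bff\bH$ are entrywise. A dot or $D$ denotes the derivative along the dynamics, while $\partial\bH[\bv]$ and $\partial^2\bH[\bv,\bw]$ are directional derivatives. Smooth means $C^\infty$. Forward invariance refers to the interval of existence of a solution; existence for all time is stated separately.

The class $\Kc^e$ consists of the continuous, strictly increasing $\alpha:\real\to\real$ with $\alpha(0)=0$. A bold symbol $\balpha(\bM)$ means that $\alpha$ is applied to the eigenvalues of $\bM$. This map is smooth if $\alpha$ is, as one sees by cutting off $\alpha$ and writing $\balpha(\bM)=\int\hat\alpha(\tau)e^{\mathrm i\tau\bM}d\tau$. A smooth $\alpha\in\Kc^e$ has the form $\alpha(t)=\alpha'(0)t+t^2\rho(t)$ with $\rho$ smooth, so
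\begin{equation}\label{eq:taylor}
\balpha(\bM)=\alpha'(0)\bM+\bM\brho(\bM)\bM .
\end{equation}

\subsection{High-Order Matrix CBFs}
Consider the smooth system
\begin{equation}\label{eq:sys}
\dot\bx=\bff(\bx)+\bg(\bx)\bu,\qquad \bx\in\real^n,\ \bu\in\real^m,
\end{equation}
and a smooth $\bH:\real^n\to\sym^p$ with $\bL_{\bg_j}\bL_\bff^i\bH\equiv\bzero$ for all $j$ and all $i\le r-2$. Given smooth $\alpha_1,\dots,\alpha_{r-1}\in\Kc^e$, let
\begin{gather}
\bPsi_1=\bH,\qquad \bPsi_{i+1}=\dot\bPsi_i+\balpha_i(\bPsi_i),\label{eq:psi}\\
\Cc=\{\bx \mid \bPsi_i(\bx)\succeq\bzero,\ 1\le i\le r\}.\label{eq:C}
\end{gather}
By induction, $\bPsi_i$ equals $D^{i-1}\bH$ plus a smooth function of $\bH,\dots,D^{i-2}\bH$.

\begin{definition}[\cite{gessow2026high}]\label{def:homcbf}
The function $\bH$ is an \emph{optimal-decay HOMCBF} (OD-HOMCBF) if, for some $\alpha_r\in\Kc^e$, every $\bx\in\Cc$ admits $\bu\in\real^m$ and $\omega\ge0$ with
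\begin{equation}\label{eq:od}
\dot\bPsi_r(\bx,\bu)\succ-\omega\balpha_r(\bPsi_r(\bx)).
\end{equation}
It is a \emph{HOMCBF} if one can always take $\omega=1$.
\end{definition}

Matrix relative degree $r$ at $\bx$ means that, for some $\bu$, the matrix $\sum_j\bL_{\bg_j}\bL_\bff^{r-1}\bH(\bx)u_j$ is positive on the minimum eigenspace of $\bPsi_r(\bx)$. The result we improve is the following.

\begin{proposition}[{\cite[Thm.~4]{gessow2026high}}]\label{prop:source}
Suppose $\bH$ has matrix relative degree $r$ near every $\bx\in\Cc$ at which $\bPsi_r$ is singular. Then $\bH$ is an OD-HOMCBF, and some continuous feedback renders $\Cc$ forward invariant.
\end{proposition}

\subsection{Standard Tools}
We will use the following known facts; see~\cite{ong2025matrix,gessow2026high} for their role in matrix barrier arguments.

\begin{lemma}\label{lem:tools}
\emph{(a)} If $\bM\succeq\bzero$ and $\bE\in\sym^p$ is positive on $\ker\bM$, then $\bE+\theta\bM\succ\bzero$ for all large $\theta$.

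\emph{(b)} Let $\bM(t)\in\sym^p$ be continuously differentiable with $\bM(0)\succeq\bzero$ and $\dot\bM\succeq-\theta(t)\balpha(\bM)$, where $\theta\ge0$ and $\alpha\in\Kc^e$. Then $\bM(t)\succeq\bzero$ for $t\ge0$.

\emph{(c)} Consider finitely many linear matrix inequalities in $\bu$ with coefficients continuous in $\bx$. They are jointly strictly feasible on an open set of states. On that set, the feasible input nearest to a continuous $\bk_{\rm nom}(\bx)$ is continuous in $\bx$.
\end{lemma}
\begin{proof}
Part (a) follows from a Schur complement. In (b), $\lambda_{\min}(\bM)$ is locally Lipschitz, and its right derivative is $\bz^\top\dot\bM\bz$ for some corresponding unit eigenvector $\bz$. It therefore cannot decrease while it is negative. In (c), the feasible set is convex and has closed graph. Strict feasibility makes it lower semicontinuous, so the projection onto it is continuous.
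\end{proof}

\section{HOMCBFs with State-Dependent Decay}
\subsection{Cascades and Well-Posedness}
We study systems~\eqref{eq:sys} of the form
\begin{equation}\label{eq:cascade}
\dot\by=\bff_0(\by)+\bg_0(\by)\bxi,\qquad \bxi^{(\ell)}=\bu,
\end{equation}
with $\by\in\real^d$, $\bxi\in\real^m$, $\ell\ge0$, and $\bH=\bH(\by)$. The first equation, with input $\bxi$, is the \emph{reduced model}. Every system~\eqref{eq:sys} has this form with $\ell=0$. The case $\bff_0=\bzero$, $\bg_0=\bI$ is the integrator chain $\by^{(\ell+1)}=\bu$, which describes any output of uniform vector relative degree after input-output linearization.

Write $\bx_i=(\by,\bxi,\dots,\bxi^{(i-1)})$, so that $\bx_0=\by$, $\bx_\ell=\bx$, and $\bx_{\ell+1}=(\bx,\bu)$. The derivative of a function of $\bx_i$ is a function of $\bx_{i+1}$.

Fix $q\ge1$ such that $\bL_{\bg_{0,j}}\bL_{\bff_0}^i\bH\equiv\bzero$ for all $j$ and all $i\le q-2$, and put $r=q+\ell$. For $q=1$ this is no restriction. Then $\bPsi_1,\dots,\bPsi_q$ depend only on $\by$, and
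\begin{gather*}
\dot\bPsi_q=\bL_{\bff_0}\bPsi_q+\bN[\bxi],\\
\bN[\bxi]\triangleq\textstyle\sum_{j=1}^m\bL_{\bg_{0,j}}\bL_{\bff_0}^{q-1}\bH(\by)\,\xi_j .
\end{gather*}
The input enters $D^r\bH$ through $\bN[\bu]$. Let
\[
\Yc=\{\by\mid\bPsi_i(\by)\succeq\bzero,\ 1\le i\le q\}.
\]

\begin{definition}\label{def:wp}
The constraint is \emph{well-posed for the reduced model} if every $\by\in\Yc$ admits $\bxi\in\real^m$ such that $\bL_{\bff_0}\bPsi_q+\bN[\bxi]$ is positive on $\ker\bPsi_q(\by)$.
\end{definition}

For $q=1$ this is the notion of~\cite[Def.~6]{gessow2026optimal}, and for integrator chains it is that of~\cite{gessow2026high}. It then involves only first derivatives of $\bH$, only at points where $\bH$ is singular, and no class-$\Kc$ function. For $\ell=0$ it follows from the hypothesis of Proposition~\ref{prop:source} by scaling $\bu$. Artstein's partition of unity argument~\cite{artstein1983} turns it into a smooth controller for the reduced model.

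\begin{lemma}\label{lem:kappa}
If the constraint is well-posed for the reduced model, there are smooth $\bkappa(\by)\in\real^m$ and $\theta_0(\by)\ge1$ with
\begin{equation}\label{eq:A0}
\bA_0\triangleq\bL_{\bff_0}\bPsi_q+\bN[\bkappa]+\theta_0\bPsi_q\succ\bzero\quad\text{on }\Yc .
\end{equation}
Any larger $\theta_0$ also works. If $\bff_0=\bzero$, one can take $\theta_0=1$ and $\|\bkappa\|\le1/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tools}(a), inequality~\eqref{eq:A0} is solvable at each $\by\in\Yc$. It is open in $\by$ and convex in $(\bkappa,\theta_0)$, and $\Yc$ is closed. A smooth partition of unity therefore joins constant local solutions, with $(\bzero,1)$ used off $\Yc$. Raising $\theta_0$ is harmless because $\bPsi_q\succeq\bzero$ on $\Yc$. If $\bff_0=\bzero$, let $t=1/(\theta_0(1+\|\bkappa\|^2))$. Then $\|t\bkappa\|\le1/2$, and $\bN[t\bkappa]+\bPsi_q=t\bA_0+(1-t\theta_0)\bPsi_q\succ\bzero$ on $\Yc$.
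\end{proof}

We fix such a $\bkappa$, with the stated normalization if $\bff_0=\bzero$.

\subsection{Feasibility at Every Order}
Optimal decay lets the rate vary at the last level of~\eqref{eq:psi}. We let it vary at every level from $q$ on, and restrict the variables on which each rate depends. For smooth rates $\theta_i(\bx_i)\ge1$, $0\le i\le\ell$, define
\begin{align}
\bPhi_0&=\bPsi_q,&\bPhi_{i+1}&=\dot\bPhi_i+\theta_i\bPhi_i&&(0\le i\le\ell),\label{eq:phi}\\
\be_1&=\bxi-\bkappa,&\be_{i+1}&=\dot\be_i+\theta_i\be_i&&(1\le i\le\ell).\label{eq:e}
\end{align}
Both $\bPhi_i$ and $\be_i$ are functions of $\bx_i$, so the rates do not make the input appear earlier. The candidate safe set is
\begin{equation}
\Cc_\theta=\{\bx\mid\by\in\Yc,\ \bPhi_i\succeq\bzero,\ 1\le i\le\ell\}.
\end{equation}

The $\be_i$ are error coordinates of the kind used in backstepping and funnel control~\cite{taylor2022,lanza2026}. Each $\be_{i+1}$ equals $\bxi^{(i)}$ plus a function of $\bx_i$. Hence $\bx\mapsto(\by,\be_1,\dots,\be_\ell)$ is a diffeomorphism of $\real^n$, and the equation $\be_{\ell+1}=\bzero$ defines a smooth feedback $\bu=\bk_0(\bx)$. For a continuous nominal controller and any $\gamma>0$, we also consider the filter
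\begin{equation}\label{eq:sdp}
\begin{aligned}
\bk(\bx)=\argmin_{\bu\in\real^m}\ \ &\|\bu-\bk_{\rm nom}(\bx)\|^2\\
\text{s.t.}\ \ &\dot\bPhi_\ell(\bx,\bu)\succeq-\theta_\ell(\bx)\bPhi_\ell(\bx),\\
&\be_\ell^\top\dot\be_\ell(\bx,\bu)\le\gamma(1+\|\be_\ell\|^2).
\end{aligned}
\end{equation}
The second constraint is omitted if $\ell=0$. Its only purpose is to prevent finite escape time.

\begin{theorem}\label{thm:main}
Consider~\eqref{eq:cascade} with any $\ell\ge0$ and any smooth $\alpha_1,\dots,\alpha_{r-1}\in\Kc^e$. Suppose the constraint is well-posed for the reduced model. Let $\Xc$ be a compact set of states on which $\by\in\Yc$ and $\bPsi_q\succ\bzero$. Then there are smooth rates $\theta_0,\dots,\theta_\ell$ with the following properties.
\begin{enumerate}
\item $\Cc\cup\Xc\subseteq\Cc_\theta\subseteq\{\bx\mid\bH\succeq\bzero\}$, and $\Cc_\theta$ projects onto $\Yc$.
\item At every state with $\by\in\Yc$,
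\begin{equation}\label{eq:strict}
\dot\bPhi_\ell(\bx,\bk_0(\bx))\succ-\theta_\ell(\bx)\bPhi_\ell(\bx).
\end{equation}
If $\ell\ge1$, then also $\bN[-\be_\ell]$ is positive on $\ker\bPhi_\ell$ there.
\item The filter~\eqref{eq:sdp} is continuous near $\Cc_\theta$. Every continuous feedback that satisfies its first constraint near $\Cc_\theta$, in particular $\bk$ and $\bk_0$, renders $\Cc_\theta$ forward invariant.
\item Suppose that $\Yc$ is compact, or that $\ell\ge1$, $\bff_0=\bzero$, and $\bg_0$ is bounded. Then solutions starting in $\Cc_\theta$ under $\bk$ or $\bk_0$ exist for all $t\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We choose $\theta_0,\dots,\theta_\ell$ in this order. Each requirement below is a lower bound on $\theta_i$ by a continuous function of $\bx_i$ on a closed set, and it involves only the earlier rates. A partition of unity gives a smooth $\theta_i\ge1$ that meets all of them.

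\emph{Step 1: feasibility.} Take $\theta_0$ at least as large as in Lemma~\ref{lem:kappa}, and define for $1\le i\le\ell$
\begin{equation}\label{eq:Ai}
\bA_i=\dot\bA_{i-1}+\dot\bN[\be_i]+\theta_i\bA_{i-1},
\end{equation}
where $\dot\bN$ is obtained by differentiating the coefficients of $\bN$. Then $\bA_i$ is a function of $\bx_i$. Induction on~\eqref{eq:phi} and~\eqref{eq:e} gives
\begin{equation}\label{eq:split}
\bPhi_{i+1}=\bA_i+\bN[\be_{i+1}],\qquad 0\le i\le\ell .
\end{equation}
Suppose $\bA_{i-1}\succ\bzero$ whenever $\by\in\Yc$. The same then holds for $\bA_i$ if, for $\by\in\Yc$,
\begin{equation}\label{eq:rate}
\theta_i\ge1+\frac{\|\dot\bA_{i-1}+\dot\bN[\be_i]\|}{\lambda_{\min}(\bA_{i-1})}.
\end{equation}
The right side depends only on $\bx_i$, as required. Under $\bk_0$, identity~\eqref{eq:split} gives $\bPhi_{\ell+1}=\bA_\ell\succ\bzero$, which is~\eqref{eq:strict}. If $\ell\ge1$ and $\bzero\ne\bz\in\ker\bPhi_\ell$, it gives $\bz^\top\bN[-\be_\ell]\bz=\bz^\top\bA_{\ell-1}\bz>0$. This proves 2). For $\by\in\Yc$, the state with $\be_1=\dots=\be_\ell=\bzero$ has $\bPhi_i=\bA_{i-1}\succ\bzero$ for $1\le i\le\ell$, so $\Cc_\theta$ projects onto $\Yc$.

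\emph{Step 2: inclusions.} Write $\bGam_i=\bPsi_{q+i}$ for $0\le i\le\ell$. Let $\Mc_{-1}=\{\bzero\}$, and let $\Mc_i$ be the set of symmetric matrix functions of the form
\[
\sum_{j=0}^i a_j\bGam_j+\sum_{j,k=0}^i\bGam_j\bG_{jk}\bGam_k ,
\]
with scalars $a_j$ and matrices $\bG_{jk}$ that are smooth in $\bx_i$. By~\eqref{eq:taylor} and~\eqref{eq:psi}, for $j<\ell$,
\[
\dot\bGam_j=\bGam_{j+1}-\alpha_{q+j}'(0)\bGam_j-\bGam_j\brho_{q+j}(\bGam_j)\bGam_j .
\]
Thus $\dot\bGam_j-\bGam_{j+1}\in\Mc_j$, and $D$ maps $\Mc_{i-1}$ into $\Mc_i$. We claim that $\bPhi_i-\bGam_i\in\Mc_{i-1}$. This holds for $i=0$. If it holds for some $i<\ell$, then $\bE_i\triangleq\dot\bPhi_i-\bGam_{i+1}\in\Mc_i$, and so
\begin{equation}\label{eq:diff}
\bPhi_{i+1}-\bGam_{i+1}=\bE_i+\theta_i\bPhi_i\in\Mc_i .
\end{equation}

On $\Cc$ each $\bGam_j$ is positive semidefinite, so $\|\bGam_j\bz\|^2\le\|\bGam_j\|\,\bz^\top\bGam_j\bz$. Moreover,
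\[
2|\bz^\top\bGam_j\bG_{jk}\bGam_k\bz|\le\|\bG_{jk}\|\big(\|\bGam_j\bz\|^2+\|\bGam_k\bz\|^2\big).
\]
Hence there is a continuous $\delta_i(\bx_i)\ge0$, independent of $\theta_i$, such that $\bE_i\succeq-\delta_i\sum_{j\le i}\bGam_j$ on $\Cc$. Require $\theta_i\ge1+\delta_i$ for $i<\ell$. Induction on~\eqref{eq:diff} then yields
\[
\bPhi_i\succeq\bGam_0+\dots+\bGam_i\succeq\bzero\quad\text{on }\Cc,\qquad 0\le i\le\ell,
\]
so $\Cc\subseteq\Cc_\theta$. Next, $\bPhi_0\succ\bzero$ on the compact set $\Xc$. If $\bPhi_i\succ\bzero$ on $\Xc$ and $i<\ell$, then $\bPhi_{i+1}\succ\bzero$ on $\Xc$ once $\theta_i$ exceeds a constant. Since $\bH\succeq\bzero$ on $\Yc$, this proves 1).

\emph{Step 3: invariance.} If $\ell\ge1$, then $\be_\ell^\top\dot\be_\ell=-\theta_\ell\|\be_\ell\|^2$ under $\bk_0$. So $\bk_0$ satisfies the constraints of~\eqref{eq:sdp} strictly on, and hence near, $\Cc_\theta$. Lemma~\ref{lem:tools}(c) gives continuity of $\bk$. Now take a solution that starts in $\Cc_\theta$. While it remains in the neighborhood where the first constraint holds, Lemma~\ref{lem:tools}(b) applies in turn to $\bPhi_\ell,\dots,\bPhi_0=\bPsi_q,\dots,\bPsi_1$. The solution therefore cannot leave the closed set $\Cc_\theta$.

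\emph{Step 4: existence for all time.} The second constraint of~\eqref{eq:sdp} bounds $\be_\ell$ on bounded time intervals. By~\eqref{eq:e}, $D\|\be_i\|^2\le\|\be_i\|^2+\|\be_{i+1}\|^2$, so $\be_{\ell-1},\dots,\be_1$ are bounded there too. So is $\by$, either because $\Yc$ is compact or because $\dot\by=\bg_0(\bkappa+\be_1)$ with $\bg_0$ and $\bkappa$ bounded. Thus $\bx$ stays in a compact subset of $\Cc_\theta$ on bounded intervals, and the solution extends.
\end{proof}

For $\ell=0$ we have $\Cc_\theta=\Cc$, and~\eqref{eq:strict} is~\eqref{eq:od} with $\alpha_r(t)=t$. Theorem~\ref{thm:main} therefore contains Proposition~\ref{prop:source}. For $\ell\ge1$, item 2) says that the new recursion satisfies the matrix relative degree condition wherever its last matrix is singular on $\Cc_\theta$. That condition is now a consequence of the design. Raising gains level by level to capture given initial states, as we did for $\Xc$, goes back to~\cite{krstic2006,nguyen2016}.

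\begin{example}\label{ex:scalar}
Let $y^{(3)}=u$ and $H=1-y^2$, and write $v=\dot y$. With $\kappa=-y/2$ on $\Yc=[-1,1]$ and $\theta_0=1$, we get $A_0=1$. The rate $\theta_1=1+v^2+e_1^2$ gives $A_1=1+y^2/4$. The rate $\theta_2=1+2v^2+e_2^2$ then gives $A_2\ge1+v^2-|v|/2>0$ for $|y|\le1$. These polynomial rates thus satisfy~\eqref{eq:strict}. Corollary~\ref{cor:size} below shows that no fixed smooth $\alpha_1,\alpha_2$ work here.
\end{example}

Without drift, the hypothesis cannot be weakened.

\begin{corollary}\label{cor:iff}
Let $\bff_0=\bzero$ and $q=1$. There are rates for which $\dot\bPhi_\ell\succ-\theta_\ell\bPhi_\ell$ is feasible throughout $\Cc_\theta$ if and only if the constraint is well-posed for the reduced model. Well-posedness is also necessary for $\bH$ to be an OD-HOMCBF.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. At a rest state $(\by,\bzero)$ with $\by\in\Yc$, each $\bPhi_i$ with $i\le\ell$ and each $\bPsi_i$ with $i\le r$ is positive semidefinite with kernel $\ker\bH(\by)$. Also $\dot\bPhi_\ell=\dot\bPsi_r=\bN[\bu]$ there. Restricting either strict inequality to this kernel gives Definition~\ref{def:wp}.
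\end{proof}

\subsection{Mixed Relative Degree}
Now let each channel have its own number $\ell_j\ge0$ of integrators:
\begin{equation}\label{eq:mixed}
\dot\by=\bff_0(\by)+\bg_0(\by)\bxi,\qquad \xi_j^{(\ell_j)}=u_j .
\end{equation}
Take $q=1$ and $\ell=\max_j\ell_j$. Inputs now appear at several levels, so we collect all levels in one block-diagonal barrier.

\begin{theorem}\label{thm:mixed}
For~\eqref{eq:mixed}, the following are equivalent.
\begin{enumerate}
\item The constraint is well-posed for the reduced model.
\item There are smooth functions $\bPhi_1,\dots,\bPhi_\ell\in\sym^p$, $\theta>0$, and $\bk_0$ of the state such that, for $\bPhi=\diag(\bH,\bPhi_1,\dots,\bPhi_\ell)$, the set $\{\bPhi\succeq\bzero\}$ projects onto $\Yc$ and $\dot\bPhi(\bx,\bk_0(\bx))\succ-\theta(\bx)\bPhi(\bx)$ on it.
\end{enumerate}
In that case $\bk_0$ renders $\{\bPhi\succeq\bzero\}$ forward invariant, and this set can be made to contain any given compact set $\Xc$ of states on which $\bH\succ\bzero$.
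\end{theorem}
\begin{proof}
Given 2), restrict the first block of the inequality to $\ker\bH$ to obtain 1). Invariance follows from Lemma~\ref{lem:tools}(b).

Assume 1). Let $\bx_i$ now consist of $\by$ and the $\xi_j^{(k)}$ with $k<\min(i,\ell_j)$. Let $\Pi_i$ set to zero the entries with $\ell_j<i$. We assign the inputs in stages. At stage $0$, set $u_j=\kappa_j$ if $\ell_j=0$, and put $\be_1=\Pi_1(\bxi-\bkappa)$.

At stage $i\ge1$, the inputs with $\ell_j<i$ are already functions of $\bx_{i-1}$. The derivative of a function of $\bx_{i-1}$ is therefore a function of $\bx_i$. For $\ell_j\ge i$, entry $j$ of $\be_i$ is $\xi_j^{(i-1)}$ plus a function of $\bx_{i-1}$. Given $\theta_i(\bx_i)$, entry $j$ of $\dot\be_i+\theta_i\be_i$ is then $\xi_j^{(i)}$ plus a function of $\bx_i$. For $\ell_j=i$, choose $u_j$ to make this entry vanish, and put $\be_{i+1}=\Pi_{i+1}(\dot\be_i+\theta_i\be_i)$. After stage $\ell$ we have a smooth feedback $\bk_0$ under which~\eqref{eq:e} holds with $\be_{\ell+1}=\bzero$. All derivatives below are taken in this closed loop.

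Fix a smooth $\mu(\by)>0$ with $\bA_0\succ\mu\bI$ on $\Yc$. This inequality persists if $\theta_0$ is raised. Define
\begin{gather*}
\bB_0=\bA_0-\mu\bI,\quad
\bB_i=\dot\bB_{i-1}+\dot\bN[\be_i]+\theta_i\bB_{i-1}-\mu\bI,\\
\bPhi_0=\bH,\qquad\bPhi_{i+1}=\bB_i+\bN[\be_{i+1}].
\end{gather*}
As in~\eqref{eq:rate}, a large $\theta_i(\bx_i)$ makes $\bB_i\succ\bzero$ for $\by\in\Yc$. Differentiation gives
\[
\dot\bPhi_i+\theta_i\bPhi_i=\bPhi_{i+1}+\mu\bI,\qquad0\le i\le\ell,
\]
with $\bPhi_{\ell+1}=\bB_\ell$. On $\{\bPhi\succeq\bzero\}$ every right side is positive definite, so $\theta=\sum_i\theta_i$ works. Above each $\by\in\Yc$, the state with all $\be_i=\bzero$ belongs to this set.

To include $\Xc$, we arrange that $\bB_i+\bN[\Pi_k\be_{i+1}]\succ\bzero$ on $\Xc$ whenever $i<k\le\ell$. Up to terms independent of $\theta_i$, this matrix is $\theta_0\bH$ for $i=0$ and $\theta_i(\bB_{i-1}+\bN[\Pi_k\be_i])$ for $i\ge1$. By induction, a constant lower bound on each $\theta_i$ suffices. The case $k=i+1$ gives $\bPhi_{i+1}\succ\bzero$ on $\Xc$.
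\end{proof}

\section{Limits of Fixed Class-$\Kc$ Functions}
We now ask whether the original recursion~\eqref{eq:psi} could have been kept. Throughout this section the system is the integrator chain $\by^{(r)}=\bu$ in $\real^d$, so $\bN=\partial\bH$.

At order two it can be kept. For a well-posed constraint and $\by\in\Yc$, Lemma~\ref{lem:tools}(a) and a rescaling give $\bxi_0$ with $\bN[\bxi_0]+\balpha_1(\bH)\succ\bzero$. Since $\bPsi_2=\bN[\bxi]+\balpha_1(\bH)$, the matrix $\bN[\bxi_0-\bxi]$ is positive on $\ker\bPsi_2$. By Lemma~\ref{lem:tools}(a) again, $\bH$ is an OD-HOMCBF for every $\alpha_1$. In particular, optimal decay repairs the second-order counterexamples of~\cite{ong2024rectified,lanza2026}, in line with~\cite{ong2025properties}. From order three on, the set $\Cc$ itself can fail to be control invariant, and then no change to the last inequality helps.

\begin{theorem}\label{thm:obstruction}
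Let $r\ge3$. Suppose there are a point $\by^*$ with $\bH(\by^*)\succ\bzero$, a vector $\bv$, and a matrix $\bZ\succ\bzero$ such that, at $\by^*$,
\begin{equation}\label{eq:bad}
\begin{gathered}
\partial\bH[\bv]=\bzero,\qquad\ip{\bZ}{\partial^2\bH[\bv,\bv]}<0,\\
\ip{\bZ}{\partial\bH[\ba]}=0\quad\text{for all }\ba\in\real^d .
\end{gathered}
\end{equation}
Then, for all smooth $\alpha_1,\dots,\alpha_{r-1}\in\Kc^e$, there is a state in $\Cc$ from which every locally integrable input leaves $\Cc$ immediately. Moreover, $\bH$ is not an OD-HOMCBF, and the hypothesis of Proposition~\ref{prop:source} fails.
\end{theorem}
\begin{proof}
Put $\bW=\partial^2\bH(\by^*)[\bv,\bv]$. We have $D^2\bH=\partial\bH[\ddot\by]+\partial^2\bH[\dot\by,\dot\by]$ and, for $k\ge3$,
\begin{equation}\label{eq:faa}
D^k\bH=\partial\bH[\by^{(k)}]+k\,\partial^2\bH[\dot\by,\by^{(k-1)}]+\cdots,
\end{equation}
where the omitted terms depend only on $\by,\dots,\by^{(k-2)}$.

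Consider states with $\by=\by^*$, $\dot\by=\eta\bv$, and $\by^{(r-1)}=\ba$, indexed by $\tau\ge0$ and $\ba\in\real^d$. If $r=3$, take $\eta=\sqrt\tau$. If $r\ge4$, fix a small $\eta>0$, take $\by^{(r-2)}=\tau\bv/((r-1)\eta)$, and set the remaining derivatives to zero. Because $\partial\bH[\bv]=\bzero$, the matrices $\bH,\dots,D^{r-2}\bH$ do not depend on $(\tau,\ba)$. Neither do $\bPsi_1,\dots,\bPsi_{r-1}$, and
\[
\bPsi_r=\bM_0+\tau\bW+\partial\bH[\ba]
\]
with $\bM_0$ constant. All $\bPsi_i$ are positive definite at the rest state above $\by^*$. Hence $\bPsi_1,\dots,\bPsi_{r-1}$ and $\bM_0$ are positive definite, where for $r\ge4$ we use that $\eta$ is small.

If $\bPsi_r\succeq\bzero$, then $0\le\ip{\bZ}{\bPsi_r}=\ip{\bZ}{\bM_0}+\tau\ip{\bZ}{\bW}$. This bounds $\tau$ and, since $\bZ\succ\bzero$, also $\bPsi_r$. The pairs $(\tau,\partial\bH[\ba])$ with $\bPsi_r\succeq\bzero$ thus form a compact set. Let $(\tau^*,\ba^*)$ maximize $\tau$, and let $\bM^*$ be the corresponding value of $\bPsi_r$. Note that $\tau^*>0$.

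By maximality, the affine space $\bM^*+\operatorname{range}\partial\bH$ contains no positive definite matrix. Separation gives a nonzero $\bU\succeq\bzero$ that is orthogonal to $\operatorname{range}\partial\bH$ and satisfies $\ip{\bU}{\bM^*}\le0$. Then $\ip{\bU}{\bM^*}=0$, and
\[
\tau^*\ip{\bU}{\bW}=-\ip{\bU}{\bM_0}<0 .
\]
Now replace $\ba^*$ by $\ba^*+\sigma\bv$. This leaves $\bPsi_1,\dots,\bPsi_r$ unchanged, so the state stays in $\Cc$. By~\eqref{eq:faa}, it adds $r\sigma\eta\bW$ to $\dot\bPsi_r$, where $\eta>0$. The number $\ip{\bU}{\dot\bPsi_r}$ does not depend on $\bu$, so for large $\sigma$ it equals some $-\nu<0$ for every input. Since $\operatorname{range}\bU\subseteq\ker\bM^*$, we have $\ip{\bU}{\balpha_r(\bM^*)}=0$ for every $\alpha_r$. Hence~\eqref{eq:od} is infeasible at this state.

Along any solution from this state, the coefficient of $\bu$ in $\ip{\bU}{\dot\bPsi_r}$ depends only on $\by(t)$ and is $O(t)$. Therefore $\ip{\bU}{\bPsi_r(\bx(t))}=-\nu t+o(t)$, which is negative for small $t>0$.
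\end{proof}

For small matrices, a dimension count supplies~\eqref{eq:bad}.

\begin{corollary}\label{cor:size}
Let $r\ge3$ and $p(p+1)/2\le d$. If $\log\det\bH$ has a nondegenerate local maximum at a point where $\bH\succ\bzero$, then the conclusions of Theorem~\ref{thm:obstruction} hold. This statement is false for every pair $(p,d)$ with $p(p+1)/2>d$.
\end{corollary}
\begin{proof}
At the maximum, $\bZ=\bH^{-1}$ is orthogonal to $\operatorname{range}\partial\bH$. So $\partial\bH$ has rank less than $d$ and annihilates some $\bv\ne\bzero$. The second derivative of $\log\det\bH$ along $\bv$ is then $\ip{\bZ}{\partial^2\bH[\bv,\bv]}$, which is negative. This gives~\eqref{eq:bad}.

If $p(p+1)/2>d$, choose linearly independent traceless $\bE_1,\dots,\bE_d\in\sym^p$ and let $\bH=\bI+\sum_jy_j\bE_j$. Then $\log\det\bH$ has a nondegenerate maximum at $\bzero$. For $\alpha_i(t)=c_it$ and $P(t)=\prod_{i=1}^r(t+c_i)$, the input that solves $P(D)\by=\bzero$ gives $\dot\bPsi_r+c_r\bPsi_r=P(0)\bI\succ\bzero$. Thus $\bH$ is a HOMCBF.
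\end{proof}

The nondegeneracy assumption is mild. If $\Yc$ is compact and $\bH\succ\bzero$ somewhere, then $\log\det\bH$ attains its maximum over $\{\bH\succ\bzero\}$ at some $\by^*$. Multiplying $\bH$ by $e^{-\delta\|\by-\by^*\|^2}$, for any $\delta>0$, makes this maximum nondegenerate and leaves $\Yc$ unchanged. The scalar truncation of~\cite{tan2022} avoids the obstruction because it flattens the maximum.

\section{Feasibility with Fixed Class-$\Kc$ Functions}
Theorem~\ref{thm:main} enlarges $\Cc$, and it may call for large inputs. We now go the other way, keeping the HOMCBF inequality and discarding fast states. In this section $\bff_0=\bzero$, $q=1$, and $\ell=r-1\ge1$.

\subsection{Speed Limits and Bounded Inputs}
A speed limit is itself a state constraint, and its barrier inequality must be compatible with that of $\bH$. We achieve this by matching their gains. Let $\alpha_1,\dots,\alpha_r\in\Kc^e$ be smooth with $c_i=\alpha_i'(0)>0$. Delete one smallest entry $c_*$ from $c_1,\dots,c_r$, and call the remaining entries $b_1,\dots,b_\ell$. Define
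\[
P_i(t)=\prod_{k=1}^i(t+c_k),\qquad Q_i(t)=\prod_{k=1}^i\Big(1+\frac t{b_k}\Big),
\]
with $P_0=Q_0=1$. For a smooth function $s(\by)>0$, consider
\begin{equation}\label{eq:speed}
\|Q_i(D)\bxi\|_\infty\le Q_i(D)s,\qquad0\le i\le\ell .
\end{equation}
For $i=0$ this is the speed limit $\|\bxi\|_\infty\le s(\by)$. For $i<\ell$ it is a state constraint, and for $i=\ell$ it confines $\bu$ to a box. Let
\[
\Cc_s=\{\bx\in\Cc\mid\text{\eqref{eq:speed} holds for }0\le i<\ell\}.
\]
This set contains every rest state $(\by,\bzero)$ with $\by\in\Yc$.

\begin{theorem}\label{thm:speed}
Consider~\eqref{eq:cascade} with $\bff_0=\bzero$, $q=1$, and $\ell\ge1$. Suppose the constraint is well-posed for the reduced model. Let $\alpha_1,\dots,\alpha_r\in\Kc^e$ be smooth with $\alpha_i'(0)>0$, and let $\bar u>0$. Then there is a smooth $s>0$, constant if $\Yc$ is compact, such that at every $\bx\in\Cc_s$ the input defined by $Q_\ell(D)\bxi=s\bkappa$ strictly satisfies
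\begin{equation}\label{eq:three}
\begin{gathered}
\dot\bPsi_r(\bx,\bu)\succeq-\balpha_r(\bPsi_r(\bx)),\\
\|Q_\ell(D)\bxi\|_\infty\le Q_\ell(D)s,\qquad\|\bu\|_\infty\le\bar u .
\end{gathered}
\end{equation}
The filter that projects a continuous $\bk_{\rm nom}$ onto~\eqref{eq:three} is continuous near $\Cc_s$ and renders $\Cc_s$ forward invariant. Its solutions from $\Cc_s$ exist for all $t\ge0$.
\end{theorem}
\begin{proof}
Fix a compact set $\Yc'\subseteq\Yc$. Take any smooth $s>0$, a state in $\Cc_s$ with $\by\in\Yc'$, and the stated input. Let $\varepsilon$ be the largest absolute value at $\by$ of $s$ and of its partial derivatives of order at most $r$. We first show that~\eqref{eq:three} holds strictly when $\varepsilon$ is below a threshold. This threshold and the constants in $O(\cdot)$ depend on $\Yc'$ and the data, but not on $s$ or the state.

\emph{Step 1: all derivatives are small.} We claim that $\bxi^{(i)}=O(s)$ for $0\le i\le\ell$. Assume this for all orders below $i$. For $1\le k\le i$, each term of $D^ks$ is a product of a partial derivative of $s$, a fixed smooth function of $\by$, and one or more entries of $\bxi,\dots,\bxi^{(k-1)}$. Hence
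\[
Q_i(D)s=s+O(\varepsilon s).
\]
It follows that $Q_i(D)\bxi=O(s)$, by~\eqref{eq:speed} if $i<\ell$ and by the choice of input if $i=\ell$. Since $Q_i$ has degree $i$, the claim follows. In particular $\bu=O(s)$. As $\|s\bkappa\|\le s/2$, the last two inequalities in~\eqref{eq:three} are strict for small $\varepsilon$.

\emph{Step 2: reduction to linear gains.} Put $\bPsi_{r+1}=\dot\bPsi_r+\balpha_r(\bPsi_r)$, $\beta_1(t)=t$, and $\beta_{i+1}=\alpha_i\circ\beta_i$. For $i+k\le r+1$, the matrix $D^k\bPsi_i$ is a fixed smooth function of $(\bx,\bu)$. Comparing it with its value at $\bxi=\dots=\bxi^{(\ell)}=\bzero$ gives
\[
\bPsi_i=\bbeta_i(\bH)+O(s),\qquad D^k\bPsi_i=O(s)\quad(k\ge1).
\]
Suppose, for a contradiction, that $\bPsi_{r+1}\bz=\lambda\bz$ with $\|\bz\|=1$ and $\lambda\le0$. Since $\bbeta_{r+1}(\bH)\succeq\bzero$, we get $\lambda=O(s)$ and then $\bbeta_{r+1}(\bH)\bz=O(s)$. On bounded subsets of $(0,\infty)$, each ratio $\beta_i(t)/t$ lies between two positive constants. Therefore
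\begin{equation}\label{eq:small}
\bH\bz=O(s),\qquad(D^k\bPsi_i)\bz=O(s)
\end{equation}
for $i+k\le r+1$, now including $k=0$.

By~\eqref{eq:taylor}, $\bPsi_{i+1}=(D+c_i)\bPsi_i+\bR_i$ with $\bR_i=\bPsi_i\brho_i(\bPsi_i)\bPsi_i$. The Leibniz rule and~\eqref{eq:small} give $\bz^\top(D^k\bR_i)\bz=O(s^2)$ for $i+k\le r$. Unrolling the recursion, we obtain
\begin{equation}\label{eq:lin}
\bz^\top\bPsi_{i+1}\bz=\bz^\top\big(P_i(D)\bH\big)\bz+O(s^2),\quad0\le i\le r .
\end{equation}

\emph{Step 3: compatibility.} Let $c_*=c_{i_*}$, and put $T_i=P_i/(t+c_*)$ for $i\ge i_*$. Then
\[
T_{i_*}=P_{i_*-1},\qquad T_{i+1}=P_i+(c_{i+1}-c_*)T_i .
\]
Because $c_*$ is the smallest gain, $T_r$ is a nonnegative combination of $P_0,\dots,P_{r-1}$. Since $\bx\in\Cc$, estimate~\eqref{eq:lin} yields $\bz^\top(T_r(D)\bH)\bz\ge-O(s^2)$.

We also have $T_r=bQ_\ell$ with $b=b_1\cdots b_\ell$, and $D\bH=\bN[\bxi]$. By the Leibniz rule and Step~1,
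\[
T_r(D)D\bH=b\,\bN[Q_\ell(D)\bxi]+O(s^2)=bs\,\bN[\bkappa]+O(s^2).
\]
Lemma~\ref{lem:kappa} gives a constant $\mu>0$ with $\bH+\bN[\bkappa]\succeq\mu\bI$ on $\Yc'$. By~\eqref{eq:small}, $\bz^\top\bN[\bkappa]\bz\ge\mu-O(s)$. Finally, $P_r=tT_r+c_*T_r$, so~\eqref{eq:lin} with $i=r$ gives $\lambda\ge b\mu s-O(s^2)$. This is positive for small $\varepsilon$, a contradiction. Hence $\bPsi_{r+1}\succ\bzero$.

\emph{Step 4: choice of $s$.} If $\Yc$ is compact, a small constant works. Otherwise, apply the above to the sets $\Yc\cap\{\|\by\|\le k\}$, $k\ge1$. This gives a continuous $\varepsilon_0:\real^d\to(0,\infty)$ such that $\varepsilon\le\varepsilon_0(\by)$ suffices at each $\by\in\Yc$. We may assume $\varepsilon_0\|\bg_0\|\le1$. Let $\{\chi_k\}_{k\ge1}$ be a locally finite smooth partition of unity with compact supports, and take
\[
s=\sum_{k\ge1}2^{-k}\Big(\min_{\operatorname{supp}\chi_k}\varepsilon_0\Big)\frac{\chi_k}{\|\chi_k\|_{C^r}} .
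\]
Then $s$ is smooth and positive, and $\varepsilon\le\varepsilon_0$ everywhere.

Continuity of the filter follows from Lemma~\ref{lem:tools}(c). The scalar functions $\psi_i=Q_i(D)(s\pm\xi_j)$ satisfy $\dot\psi_i=b_{i+1}(\psi_{i+1}-\psi_i)$. Applying Lemma~\ref{lem:tools}(b) down these chains and down~\eqref{eq:psi} proves invariance. On $\Cc_s$ the velocity $\dot\by$ is bounded, and Step~1 bounds the other states whenever $\by$ is bounded. So solutions exist for all $t\ge0$.
\end{proof}

Theorem~\ref{thm:speed} uses no optimal-decay variable, and $\Yc$ need not be convex or bounded. For diagonal $\bH$, it gives joint feasibility of any finite family of scalar high-order CBFs whose active constraints admit a common inward direction at each point.

\begin{remark}
For linear $\alpha_i$, rescaling time by $\lambda>0$ replaces $(c_i,s,\bar u)$ by $(\lambda c_i,\lambda s,\lambda^r\bar u)$ and $\bxi^{(i)}$ by $\lambda^{i+1}\bxi^{(i)}$. Rest states with $\bH\succ\bzero$ are interior to $\Cc_s$. Thus, given enough input authority, $\Cc_s$ can be made to contain any compact set of states on which $\bH\succ\bzero$.
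\end{remark}

\subsection{Adding a Redundant Block}
For compact sets, an inactive affine block can take the place of the speed limit. Enlarging the matrix therefore removes the obstruction of Corollary~\ref{cor:size}, with no change to Definition~\ref{def:homcbf}.

\begin{proposition}\label{prop:pad}
Consider $\by^{(r)}=\bu$ with $r\ge2$ and a well-posed constraint with $\Yc$ compact. Let $p'(p'+1)/2>d$, and fix $c_2,\dots,c_r>0$. There is an affine $\bB:\real^d\to\sym^{p'}$, positive definite on $\Yc$, such that $\widetilde\bH=\diag(\bH,\bB)$ is a HOMCBF with $\alpha_i(t)=c_it$ for all small $c_1>0$.
\end{proposition}
\begin{proof}
Take $\bB=\bI+\sum_jy_j\bE_j$, with the $\bE_j$ traceless, linearly independent, and so small that $\bB\succ\bzero$ on $\Yc$. The set $\{\bB\succeq\bzero\}$ is bounded because $\tr\bB$ is constant. The matrix $\widetilde\bH$ defines the same set $\Yc$ and is well-posed. Lemma~\ref{lem:kappa} gives $\bkappa$ with $\widetilde\bH+\partial\widetilde\bH[\bkappa]\succ\bzero$ on $\Yc$.

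Let $b_k=c_{k+1}$, so that $P_i/P_i(0)=(1+t/c_1)Q_{i-1}$. In the recursion for $\widetilde\bH$, the second block of $\bPsi_{i+1}/P_i(0)$ is
\[
\bB\big(Q_{i-1}(D)\by+Q_{i-1}(D)\bxi/c_1\big).
\]
On $\Cc$, its argument is bounded for $1\le i\le r-1$, uniformly in $c_1$. Induction on $i$ gives $\bxi^{(i-1)}=O(c_1)$. Choose $\bu$ so that $Q_\ell(D)\bxi=c_1\bkappa$. Then $\bu=O(c_1)$, and the Leibniz rule gives
\[
P_r(D)\widetilde\bH/P_r(0)=\widetilde\bH+\partial\widetilde\bH[\bkappa]+O(c_1),
\]
which is positive definite on $\Cc$ for small $c_1$.
\end{proof}

\section{Application in Range-Only Localization}
\subsection{Problem}
We revisit the localization constraint of~\cite{gessow2026high}, which bounds from below the Hessian of a least-squares position estimate. A planar vehicle at $\by$ measures, with unit weights, its ranges to four beacons at $(\pm1,0)$ and $(0,\pm1)$. With $\bn_k$ the unit vector from beacon $k$ to $\by$, the constraint matrix is $\bH=2\sum_k\bn_k\bn_k^\top-\lambda_s\bI$. We take $\lambda_s=7/2$.

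Write $w=y_1+\mathrm iy_2$. For $|w|<1$, a geometric series gives $\sum_{\zeta^4=1}(w-\zeta)/(\bar w-\bar\zeta)=4F$, where $F=\bar w^2(1-|w|^2)/(1-\bar w^4)$. Hence
\[
\bH=\frac12\bI+4\begin{bmatrix}\operatorname{Re}F&\operatorname{Im}F\\\operatorname{Im}F&-\operatorname{Re}F\end{bmatrix},\quad\lambda_{\min}(\bH)=\frac12-4|F| .
\]
On the circle $|w|=1/2$ we have $|F|\ge3/17>1/8$, so the constraint fails there. We keep only the component inside this circle, by blending $\bH$ smoothly into $-\bI$ in a thin annulus just outside it. Then $\bH$ is smooth on $\real^2$ and $\Yc$ is compact.

\subsection{Results}
Along rays in $0<|w|\le1/2$,
\[
\frac{d\log|F|}{d\log|w|}=2-\frac{2|w|^2}{1-|w|^2}+\operatorname{Re}\frac{4w^4}{1-w^4}\ge\frac{16}{15}.
\]
Wherever $\lambda_{\min}(\bH)=0$, this eigenvalue is therefore simple with nonzero gradient. The constraint is well-posed, and $\bH$ is an OD-HOMCBF for the double integrator.

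At the origin, however, $\bH=\bI/2$ and $\partial\bH=\bzero$. For $\bv=(1,0)$ we have $\partial^2\bH[\bv,\bv]=\diag(8,-8)$, so~\eqref{eq:bad} holds with $\bZ=\diag(1,2)$. If the input is jerk, snap, or any higher derivative, Theorem~\ref{thm:obstruction} shows that no smooth class-$\Kc$ functions make $\Cc$ control invariant. The failure occurs at the position where localization is best.

Theorem~\ref{thm:main} applies at every order. The filter~\eqref{eq:sdp} keeps $\bH\succeq\bzero$ for all $t\ge0$ from every state of $\Cc$, including the states at which~\eqref{eq:od} is infeasible. Under an input bound, Theorem~\ref{thm:speed} gives the same guarantee on $\Cc_s$ with a constant speed limit.

\section{Conclusion}
For systems driven through integrators, we replaced the matrix relative degree hypothesis by well-posedness for the reduced model, which is also necessary in the absence of drift. State-dependent decay rates give an invariant set that contains the HOMCBF set. For driftless models, a speed limit gives one inside it, with the original inequality and bounded inputs. The HOMCBF set itself can fail to be control invariant from order three on. Bounded inputs for reduced models with drift, and the internal dynamics left by input-output linearization, are not treated here.

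\end{document}
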